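# Conic Reformulation of Convex QCQPs without Matrix Decomposition: An Exact Construction and Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic constraint with an $n\times n$ Hessian $P$ is normally passed to a conic solver after a decomposition $P=F^TF$. We ask whether this step, and its cost, can be avoided. We first give an exact second-order cone formulation, valid for every positive semidefinite $P$, whose coefficients are constants and unmodified entries of $P$. We then consider all algorithms that use arithmetic, comparisons and square roots to produce a conic formulation of $x^TPx\le1$. Auxiliary variables are unrestricted, and the formulation may be inaccurate by any fixed factor. We prove that the number of square roots plus the rank of the cone is at least $n+1$, so that the Cholesky formulation and Shor's lifting are both optimal. For second-order cone formulations, we prove that the running time is $\Omega(n^\omega)$, where $\omega$ is the exponent of matrix multiplication. Our construction attains this exponent.

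## 1 Introduction

A convex quadratically constrained quadratic program (QCQP) has the form

$$
\begin{aligned}
\underset{x\in\mathbb R^n}{\text{minimize}}\quad&\tfrac12x^TP_0x+q_0^Tx+r_0\\
\text{subject to}\quad&\tfrac12x^TP_ix+q_i^Tx+r_i\le0,\qquad i=1,\dots,m,
\end{aligned}\tag{1}
$$

with positive semidefinite (PSD) matrices $P_i$. It is commonly solved as a second-order cone program (SOCP) or a semidefinite program (SDP), after computing decompositions $P_i=F_i^TF_i$ [16]. Chen and Liu [9] motivate their distributed first-order method by the premise that both conversions require these decompositions. They point to the cost of this step, and they suspect it of causing a commercial solver's failures on kernel matrices. Modeling systems face the same issue: when the conic data must depend affinely on the parameters, the user is asked to supply a square root of $P_i$ [1].

This paper examines that premise. *Does a conic reformulation have to decompose the Hessian, and if not, can it be cheaper than a decomposition?* For SDPs, Shor's lifting [19] needs no decomposition, but it uses a PSD block of order $n+1$. We are not aware of earlier work on whether such a price is necessary, or on the corresponding question for SOCPs.

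Two lines of work come closest. The theory of conic lifts [12, 13] bounds the size of formulations of one fixed convex set. For instance, the smallest semidefinite lift of the Euclidean ball has order about $2\sqrt n$ [15]. Every ellipsoid is a linear image of the ball, so such bounds cannot detect the cost of finding the linear map. In algebraic complexity, Bürgisser, Karpinski and Lickteig [8] prove that diagonalizing a quadratic form has the same exponent $\omega$ as matrix multiplication. Andrews [3], building on [4], proves a similar bound for every nonzero polynomial that vanishes on matrices of low rank. These results concern explicitly computed quantities. A conic formulation can instead leave work to the solver. For example, the equation $Py=x$ describes $P^{-1}x$ with only $n^2$ coefficients.

Our results cover such implicit descriptions.

(i) There is an exact SOCP formulation that performs no arithmetic on the Hessian, even when the Hessian is singular (Theorem 1).

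(ii) A conversion that takes $s$ square roots and outputs a cone of rank $\nu$ must satisfy $\nu+s\ge n+1$ (Theorem 2). The rank is the barrier parameter in the usual $O(\sqrt\nu\log(1/\varepsilon))$ interior-point iteration bound. Equality is attained for $\nu=2$ and for every integer $\nu\in[2\sqrt n,n+1]$.

(iii) Every conversion to an SOCP takes time $\Omega(n^\omega)$, including the time to write its output (Theorem 3). Time $O(n^{\omega+\varepsilon})$ is attainable with only linear operations on the Hessian.

Both lower bounds are worst-case bounds in exact real arithmetic. They need no constraint qualification, and they hold for formulations that are accurate only up to an arbitrary fixed factor.

Section 2 recalls the classical reformulations and presents the new one. Section 3 establishes the lower bounds, with the longer proofs placed in the appendices. Section 4 gives matching constructions and treats well-conditioned Hessians, and Section 5 concludes.

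## 2 Description of the Reformulations

### 2.1 Classical Reformulations

After an epigraph variable is added for the objective, (1) consists of constraints $x^TPx\le t$ with $t$ affine in the variables. We study one such constraint, and write $\mathcal E(P)=\{x:x^TPx\le1\}$. A *conic system* is a set

$$
\mathcal F=\{z=(x,y)\in\mathbb R^N:\ Az+a\in\mathcal K,\ Bz=b\}.\tag{2}
$$

It represents its image under the projection $\pi(x,y)=x$. The cone $\mathcal K$ is a product of factors of the following types.

| Factor | Barrier | Pivots | Rank |
|---|---|---|---|
| Half-line $\sigma\ge0$ | $-\log\sigma$ | $\sigma$ | $1$ |
| Lorentz cone $\sigma_0\ge\lVert\bar\sigma\rVert$ | $-\log(\sigma_0^2-\lVert\bar\sigma\rVert^2)$ | $\sigma_0$ and $\sigma_0-\lVert\bar\sigma\rVert^2/\sigma_0$ | $2$ |
| PSD cone of order $k$ | $-\log\det\sigma$ | the $k$ ratios of consecutive leading principal minors | $k$ |

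Let $\phi$ be the sum of the barriers and $\nu$ the sum of the ranks. A point lies in $\operatorname{int}\mathcal K$ exactly when its $\nu$ pivots are defined and positive. The pivots are odd rational functions, and $\nabla^2\phi$ is an even rational function. Note that $\|u\|^2\le w$ is the Lorentz constraint $\|(2u,w-1)\|\le w+1$.

For $P\succ0$, write $P=LDL^T$ with $L$ unit lower triangular and $D=\operatorname{diag}(d_1,\dots,d_n)$, and put $u=L^Tx$. The Cholesky formulation of $\mathcal E(P)$, scaled by $d_1$, is

$$
u_1^2+\sum_{k=2}^n\big(\sqrt{d_k/d_1}\;u_k\big)^2\le1/d_1.\tag{3}
$$

It has rank $2$ and takes $n-1$ square roots. Shor's lifting is

$$
\begin{pmatrix}1&x^T\\x&Y\end{pmatrix}\succeq0,\qquad\operatorname{tr}(PY)=1.\tag{4}
$$

It has rank $n+1$ and takes none.

### 2.2 A Decomposition-Free SOCP

The idea is to impose conjugate Gram–Schmidt orthogonalization through linear constraints.

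**Theorem 1 (Exact Reformulation).** *Let $P\succeq0$. Then $x^TPx\le t$ if and only if there are upper triangular matrices $U,Z\in\mathbb R^{n\times n}$ such that*

$$
\begin{gathered}
PU\text{ and }PZ\text{ are lower triangular},\\
x=U\mathbf 1,\qquad\operatorname{tr}(PZ)\le t,\qquad U_{jj}^2\le Z_{jj}\quad(j=1,\dots,n).
\end{gathered}\tag{5}
$$

*Proof.* The triangularity conditions say that the $j$-th columns of $U$ and $Z$ lie in

$$
\mathcal V_j=\{w:\ w_i=0\text{ for }i>j,\ \ (Pw)_i=0\text{ for }i<j\}.
$$

If $w\in\mathcal V_j$ and $w'\in\mathcal V_k$ with $j<k$, then $w^TPw'=0$. If both lie in $\mathcal V_j$, then

$$
w^TPw'=w_j(Pw')_j=w_j'(Pw)_j.\tag{6}
$$

A convex quadratic that is bounded below on an affine space attains its minimum. Let $f^j$ minimize $w^TPw$ subject to $w_j=1$ and $w_i=0$ for $i>j$, and let $d_j\ge0$ be the minimum. Stationarity gives $f^j\in\mathcal V_j$. By (6), every $w\in\mathcal V_j$ satisfies $(Pw)_j=d_jw_j$ and $w^TPw=d_jw_j^2$. Hence (5) implies

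$$
x^TPx=\sum_jd_jU_{jj}^2\le\sum_jd_jZ_{jj}=\operatorname{tr}(PZ)\le t.
$$

Conversely, the $f^j$ form a basis, so we can write $x=\sum_ju_jf^j$. Let $U$ and $Z$ have columns $u_jf^j$ and $u_j^2f^j$. Then $\operatorname{tr}(PZ)=x^TPx$, and (5) holds. ∎

System (5) has $n$ three-dimensional Lorentz cones and $n(n+1)$ auxiliary variables. Each coefficient is a constant or an entry of $P$. However, it contains about $2n^3/3$ copies of these entries, so the cost of the decomposition has reappeared as size. We show next that no formulation escapes this.

## 3 Complexity Analysis

**Definition 1.** A *scheme* of order $n$ is a finite computation tree whose input is a symmetric $n\times n$ matrix $P$. A *value* is an affine function, with real constant coefficients, of the input and of the results of earlier operations. Each inner node multiplies two values, divides two values, takes the square root of a value, or branches on the sign of a value. Each leaf specifies a cone $\mathcal K$ and a system (2) whose data are values.

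**Assumption 1 (Finite Accuracy).** There is a real number $C\ge1$ such that, for every $P\succ0$, the run is well defined and its output satisfies
$$\mathcal E(P)\subseteq\pi(\mathcal F)\subseteq C\,\mathcal E(P).$$

The factor $C$ may depend on $n$ in any way. An exact formulation of $x^TPx\le t$ gives $C=1$ on setting $t=1$. The assumption forces $\nu\ge1$, since $\pi(\mathcal F)$ is not affine.

For a given run, we use the following counts:

- $s$ is the number of square roots;
- $M$ is the total number of multiplications, divisions and square roots;
- $V$ is the number of non-constant entries of $A$ and $B$;
- $N$ and $N'$ are the numbers of variables and equations in (2);
- $\mu(\mathcal K)$ is the least number of multiplications and divisions in a straight-line program that computes $\nabla\phi$ and all pivots throughout $\operatorname{int}\mathcal K$, with affine operations free.

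The *work* of the run is

$$
\mathsf W=M+V+N+N'+\mu(\mathcal K).
$$

A half-line or Lorentz cone of dimension $k$ contributes at most $3k$ to $\mu(\mathcal K)$. A PSD block of order $k$ contributes $O(k^{\omega+\varepsilon})$ for every $\varepsilon>0$, because recursive block inversion also produces the pivots [6, 20].

Our plan is to run the scheme on a matrix whose pivots have $n$ independent orders of magnitude. We show that all these orders must be visible in the square roots taken, or in the slack at a single analytic center.

To make this precise, let $L$ be a unit lower triangular matrix of indeterminates. Let $\Bbbk$ be a real closure of $\mathbb R(L_{ij}:i>j)$, for any ordering. Order $\mathbb Q^{n+2}$ lexicographically, with the last coordinate most significant. Let $\mathbb F$ be the field of formal series

$$
f=\sum_\gamma f_\gamma\,d^\gamma,\qquad f_\gamma\in\Bbbk,\qquad d^\gamma=d_1^{\gamma_1}\cdots d_{n+2}^{\gamma_{n+2}},
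$$

whose exponents form a well-ordered subset of $\mathbb Q^{n+2}$ with a common denominator. The *valuation* $v(f)$ is the least exponent that occurs, and the sign of $f$ is the sign of $f_{v(f)}$. Let $\mathbb F_k$ be the subfield of series in $d_1,\dots,d_k$ only. We use three standard facts.

- The fields $\mathbb F_k$ and $\mathbb F$ are real closed, since they are Henselian with real closed residue field and divisible value group [11].
- The element $d_{k+1}>0$ is smaller than every positive element of $\mathbb F_k$.
- A first-order statement with parameters in a real closed field holds there if and only if it holds in a given real closed extension [5]. We refer to this as *transfer*.

For the rest of this section and in the appendices, put

$$
D=\operatorname{diag}(d_1,\dots,d_n),\quad G=LD^{1/2},\quad P=GG^T,\quad\theta=d_{n+1},\quad\eta=d_{n+2}.
$$

The tree is finite, so Assumption 1 transfers. We may therefore run the scheme on this $P$, obtaining a system (2) with data in $\mathbb F_n$. By transfer again, some real positive definite input reaches the same leaf. It suffices to bound the counts for this run.

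The system may be unbounded or lack interior points, so we regularize it. Fix a real point $\sigma^\circ\in\operatorname{int}\mathcal K$ and define

$$
\begin{gathered}
\sigma(z)=Az+a+\eta\sigma^\circ,\qquad\rho(z)=\big\|\big(\theta z,\ \eta^{-1}(Bz-b)\big)\big\|,\\
\mathcal G_R=\{z\in\mathbb F^N:\ \sigma(z)\in\mathcal K,\ \rho(z)\le R\}.
\end{gathered}
$$

**Lemma 1 (Regularization).**

*(a) For every real $R\ge1$, we have $\pi(\mathcal G_R)\subseteq2C\,\mathcal E(P)$.*

*(b) For $k=1,\dots,n$, there are points $z^{\pm k}$ with $\pi(z^{\pm k})=\pm G^{-T}e_k$, $\sigma(z^{\pm k})\in\operatorname{int}\mathcal K$ and $\rho(z^{\pm k})\le1/2$. In particular, $n^{-1/2}\mathcal E(P)\subseteq\pi(\mathcal G_1)$.*

*(c) No point $z'$ satisfies both $-\sigma(z')\in\mathcal K$ and $\rho(z')\le1$.*

*Proof.* (a) First consider real data with $\theta>0$ and $\pi(\mathcal F)\subseteq C\mathcal E(P)$. The sets $\mathcal G_R\cap\{x^TPx\ge4C^2\}$ are compact, shrink as $\eta\downarrow0$, and have empty intersection. They are therefore empty for all $\eta$ below some $\eta_0>0$. By transfer, our data admit such an $\eta_0$ in $\mathbb F_{n+1}$, and it remains valid over $\mathbb F$. Since $d_{n+2}<\eta_0$, the claim follows.

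(b) The points $\pm G^{-T}e_k$ lie in $\mathcal E(P)$, so they have preimages $z^{\pm k}\in\mathcal F$ with coordinates in $\mathbb F_n$. These satisfy $\sigma(z^{\pm k})\in\operatorname{int}\mathcal K$ and $\rho(z^{\pm k})=\theta\|z^{\pm k}\|\le1/2$. The convex hull of their projections contains $n^{-1/2}\mathcal E(P)$.

(c) Suppose $z'$ exists, and take a real $\lambda>2C$. Both points $\lambda z^{\pm1}-(\lambda-1)z'$ lie in $\mathcal G_{2\lambda}$. Their projections differ by $2\lambda G^{-T}e_1$, which is not in $4C\mathcal E(P)$. This contradicts (a). ∎

Let $\psi=1-\rho^2$ and $\Phi(z)=\phi(\sigma(z))-\log\psi(z)$. Over $\mathbb F$, we use only the domain $\{\sigma(z)\in\operatorname{int}\mathcal K,\ \psi(z)>0\}$ of this barrier and its derivatives, which are rational:

$$
\nabla\Phi=A^T\nabla\phi(\sigma)+\frac2\psi\big(\theta^2z+\eta^{-2}B^T(Bz-b)\big),\tag{7}
$$

$$
\nabla^2\Phi=A^T\nabla^2\phi(\sigma)A+\frac2\psi\big(\theta^2I+\eta^{-2}B^TB\big)+\frac{\nabla\psi\,\nabla\psi^T}{\psi^2}.\tag{8}
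$$

**Lemma 2 (Analytic Center).** *The domain of $\Phi$ contains exactly one zero $z^*$ of $\nabla\Phi$, and $v(\psi(z^*))=0$. Let $H=\nabla^2\Phi(z^*)\succ0$, and let $\tilde P$ be the Schur complement of the $y$-block in $H$. Then the pivots of $\tilde P$ satisfy $v(\tilde d_k)=v(d_k)$ for $k=1,\dots,n$.*

*Proof.* For real data with a strictly feasible point, $\Phi$ is a $(\nu+1)$-self-concordant barrier of the bounded set $\mathcal G_1$. It then has a unique critical point, and with $c_0=3(\nu+1)$,

$$
z^*+\mathcal E(H)\subseteq\mathcal G_1\subseteq z^*+c_0\,\mathcal E(H);\tag{9}
$$

see [17, Theorems 4.1.5 and 4.2.6]. By Lemma 1(b) and transfer, the same holds over $\mathbb F$.

By (9), the point $z''=z^*-(z^{+1}-z^*)/c_0$ lies in $\mathcal G_1$. Since $z^*=(z^{+1}+c_0z'')/(1+c_0)$ and $\psi$ is concave,
$$\frac{3}{4(1+c_0)}\le\psi(z^*)\le1.$$
Thus $v(\psi(z^*))=0$.

Now project (9), using $\pi(\mathcal E(H))=\mathcal E(\tilde P)$, and compare with Lemma 1(a, b). An inclusion between translates of origin-symmetric convex sets implies the inclusion between the sets themselves. We obtain

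$$
(4C^2)^{-1}P\preceq\tilde P\preceq nc_0^2P.
$$

The $k$-th pivot is the minimum of the quadratic form subject to $w_k=1$ and $w_i=0$ for $i>k$. Hence $\tilde d_k/d_k$ lies between two positive real numbers and has valuation zero. ∎

Let $p_1,\dots,p_\nu$ be the pivots of $\sigma(z^*)$. Let $\Lambda\subset\mathbb Q^{n+2}$ be the group generated by $\mathbb Z^{n+2}$ and by all exponents that occur in $z^*$ or in a result computed during the run. These exponents have a common denominator, so $\Lambda$ is free abelian of rank $n+2$.

**Proposition 1 (Parity of Valuations).** *The valuations of the following elements span $\Lambda/2\Lambda$:*

- *$\theta$ and $\eta$;*
- *the nonzero square roots taken during the run;*
- *the products $p_1p_j$ for $j=2,\dots,\nu$.*

The proof is in Appendix B.1. It changes the signs of monomials, as in the Baer–Krull theorem [11] and in the use of fans to bound the number of inequalities that describe a semialgebraic set [2]. Both lower bounds follow from this proposition.

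**Theorem 2 (Rank and Square Roots).** *Under Assumption 1, there is a positive definite input on which*
$$\nu+s\ge n+1.$$

*Proof.* Proposition 1 lists at most $2+s+(\nu-1)$ elements. They span a vector space of dimension $n+2$ over $\mathbb Z/2\mathbb Z$. ∎

**Theorem 3 (Matrix Multiplication Bound).** *Let $n\ge3$. Under Assumption 1, there is a positive definite input on which*
$$\mathsf W\ge\tfrac1{24}\lfloor n/3\rfloor^{\omega}.$$

The proof is in Appendix B.2.

To interpret Theorem 3, let the *running time* count all arithmetic operations and comparisons, together with the rows, columns and stored entries of the output. For an SOCP, $\mathsf W$ is at most three times the running time, which is therefore $\Omega(n^\omega)$. Nothing is charged for solving the SOCP.

If PSD blocks of order at most $k$ are also allowed, the bound becomes $\Omega(n^\omega/k^{\omega-2+\varepsilon})$. Thus, if $\omega>2$, conversion in time $n^{2+o(1)}$ requires a block of order $n^{1-o(1)}$, as in (4). If $\omega=2$, the time bound is only of the order of the input size. Theorem 2 does not depend on $\omega$.

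## 4 Implementation

We return to real inputs and show that the bounds are tight.

### 4.1 Fast Assembly of the SOCP

A recursive bilinear algorithm computes $PU$ in $O(n^{\omega+\varepsilon})$ steps [7, Chapter 15]. Each step is either a linear operation on two operands, or a product of a linear form in $P$ with a linear form in $U$.

Evaluate the steps that involve only $P$, and introduce a variable for each remaining step. Each such step becomes a linear equation with at most three nonzero coefficients. Treat $PZ$ in the same way.

This turns (5) into an exact SOCP of size $O(n^{\omega+\varepsilon})$, assembled in the same time. Its data are affine in $P$, and it is valid for all $P\succeq0$ without any rank test. Together with Theorem 3, this shows that **the exponent of converting a convex quadratic constraint to an SOCP is exactly $\omega$**, whether or not nonlinear preprocessing is allowed.

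### 4.2 Trading Square Roots for Rank

Formulations (3) and (4) attain equality in Theorem 2. For an integer $\nu\in[2\sqrt n,n+1]$, equality is attained by a weighted variant of the rectangular lift of the ball that appears in [15].

Put $k=\lfloor\nu/2\rfloor$ and $l=\lceil\nu/2\rceil$, so that $k+l-1\le n\le kl$. Place the indices $1,\dots,n$ in distinct cells of a $k\times l$ array, filling its first row and first column. Use $d_r$ and $u_r$ as in (3).

Set $\alpha_1=1$. Determine the remaining $\alpha_i$ and all $\beta_j$ by requiring $\beta_j/\alpha_i=d_r$ whenever $r$ occupies a cell $(i,j)$ of the first row or column. Define $Q_{ij}=\sqrt{d_r\alpha_i/\beta_j}\,u_r$ if $r$ occupies $(i,j)$, and $Q_{ij}=0$ in empty cells. By the Schur complement, the system

$$
\begin{pmatrix}\operatorname{diag}(\alpha)&Q\\Q^T&Y\end{pmatrix}\succeq0,\qquad\sum_j\beta_jY_{jj}=1
$$

is solvable exactly when $\sum_{i,j}\beta_jQ_{ij}^2/\alpha_i=x^TPx$ is at most $1$. Its rank is $\nu$. The first row and column need no square roots, so $s=n+1-\nu$.

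### 4.3 Well-Conditioned Hessians

The lower bounds rely on Assumption 1 covering all positive definite inputs. If the spectrum lies in a known range, rational approximation of the square root in the style of Newman [18] (see also [14]) gives a much smaller formulation.

**Proposition 2.** *Let $\kappa\ge2$ and $0<\varepsilon\le1/2$. For inputs with $I\preceq P\preceq\kappa I$, the factor $C=(1+\varepsilon)/(1-\varepsilon)$ is attainable with one Lorentz cone, no arithmetic on $P$, and $O(\log\kappa\,\log(1/\varepsilon))$ copies of $P$.*

*Proof.* Let $J=\lceil\log_4\kappa\rceil$ and $k=\lceil\log_5(4/\varepsilon)\rceil$. Define

$$
f(w)=\prod_{i=0}^J(2^i+w)^k=f_0(w^2)+wf_1(w^2),\qquad r(\lambda)=\frac{\lambda f_1(\lambda)}{f_0(\lambda)}.
$$

Then $r(w^2)=w(1-\beta)/(1+\beta)$, where $\beta=f(-w)/f(w)$. For $w\in[1,\sqrt\kappa]$, each ratio $|2^i-w|/(2^i+w)$ is at most $1$, and one of them is at most $(\sqrt2-1)/(\sqrt2+1)<1/5$. Hence $|\beta|\le\varepsilon/4$, and

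$$
(1-\varepsilon)\sqrt{x^TPx}\le\|r(P)x\|\le(1+\varepsilon)\sqrt{x^TPx}.
$$

Introduce vectors $y^0,y^1,\dots$ with $y^{i+1}=Py^i$ for $0\le i<\lceil k(J+1)/2\rceil$. Both $f_0(P)y^0$ and $Pf_1(P)y^0$ are constant linear combinations of these vectors. Impose $x=f_0(P)y^0$ and $\|Pf_1(P)y^0\|\le1+\varepsilon$. Since $f_0(P)\succ0$, this system represents $\|r(P)x\|\le1+\varepsilon$. ∎

## 5 Conclusion and Future Works

A convex quadratic constraint can be converted exactly to an SOCP without decomposing its Hessian. Nevertheless, every general conversion has at least the exponent of a decomposition, and every square root saved must be paid for in the rank of the cone. In this sense the concern about cost raised in [9] is justified for SOCPs. Proposition 2 locates its source in nearly singular Hessians.

Our bounds concern deterministic conversions of a constraint in exact arithmetic, independently of the objective. They do not address floating-point behavior, and we have not tested (5) numerically. Three questions remain open:

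- whether Theorem 2 is attained for $2<\nu<2\sqrt n$;
- whether the dependence on $\kappa$ and $\varepsilon$ in Proposition 2 is optimal;
- what the conversion costs for a prescribed sparsity pattern.

## Appendix A: Taylor Expansions at the Degenerate Input

Let $\mathcal O=\{f:v(f)\ge0\}$ and $\mathfrak m=\{f:v(f)>0\}$, with $v(0)=\infty$. Let $X$ be a symmetric $n\times n$ matrix of indeterminates. In $\mathbb Q[[X]]$, write

$$
I+X=S\operatorname{diag}(\delta_1,\dots,\delta_n)S^T,
$$

with $S$ unit lower triangular. At $X=0$, we have $S=I$ and $\delta_k=1$.

The next lemma is a series analogue of the degeneration of polynomials to products of leading minors in [4].

**Lemma 3.** *There is a ring homomorphism $T:\mathbb F\to\mathbb F[[X]]$ that fixes $\mathbb R(\theta,\eta)$ and satisfies $T(f)|_{X=0}=f$ and $T(P)=P+GXG^T$. If $f\ne0$ and $v(f)=\gamma$, then $T(f)/f$ has coefficients in $\mathcal O$, and coefficientwise*

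$$
T(f)/f\equiv\prod_{k=1}^n\delta_k^{\gamma_k}\pmod{\mathfrak m}.\tag{10}
$$

*Proof.* The derivations $\partial_{ij}=\partial/\partial L_{ij}$ extend uniquely to $\Bbbk$, and then termwise to $\mathbb F$. For $k\le n$, define $\vartheta_kf=\sum_\gamma\gamma_kf_\gamma d^\gamma$. All these derivations commute, vanish on $\mathbb R(\theta,\eta)$, and never decrease the valuation.

Put $\Delta=L(D^{1/2}SD^{-1/2}-I)$. This matrix is strictly lower triangular and vanishes at $X=0$. Its coefficients lie in $\mathfrak m$, because $\sqrt{d_i/d_j}\in\mathfrak m$ for $i>j$. In multi-index notation, define

$$
T(f)=\sum_{\alpha,\beta}\frac{\Delta^\alpha(\log\delta)^\beta}{\alpha!\,\beta!}\,\partial^\alpha\vartheta^\beta f.
$$

Only finitely many terms contribute to each degree in $X$, and Leibniz's rule shows that $T$ is a homomorphism. We have $T(L)=L+\Delta=GSD^{-1/2}$ and $T(d_k)=d_k\delta_k$ for $k\le n$. Therefore $T(P)=G(I+X)G^T$.

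After division by $f$, every term with $\alpha\ne0$ has coefficients in $\mathfrak m$. Also $\vartheta^\beta f/f\equiv\prod_k\gamma_k^{\beta_k}\pmod{\mathfrak m}$. The remaining terms thus sum to $\exp(\sum_k\gamma_k\log\delta_k)$ modulo $\mathfrak m$, which is (10). ∎

**Lemma 4.** *Let $\xi$ be a vector over $\mathbb F[[X]]$ with zero constant term. Suppose that*

$$
J\xi=\ell(X)+\sum_{i=1}^qb_i\,\alpha_i(X,\xi)\,\beta_i(X,\xi),
$$

*where $J$ is an invertible matrix over $\mathbb F$, the $b_i$ are vectors over $\mathbb F$, $\ell$ is a linear map, and the $\alpha_i,\beta_i$ are linear forms. Let $\varphi_1,\dots,\varphi_r$ be linear forms in $(X,\xi)$, and let $c_1,\dots,c_r\in\mathbb F$. Then the cubic part of $\sum_jc_j\log(1+\varphi_j)$ is a sum of at most $q+r$ products of three linear forms in $X$.*

*Proof.* Denote homogeneous parts in $X$ by superscripts, and put $Q_i=\alpha_i^{(1)}\beta_i^{(1)}$. Since $\xi^{(2)}=J^{-1}\sum_ib_iQ_i$, the quadratic part of every linear form in $(X,\xi)$ lies in the span of the $Q_i$. It follows that the entries of

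$$
\xi^{(3)}=J^{-1}\sum_ib_i\big(\alpha_i^{(1)}\beta_i^{(2)}+\alpha_i^{(2)}\beta_i^{(1)}\big)
$$

lie in the ideal generated by the $Q_i$.

The cubic part of $\log(1+\varphi)$ is $\varphi^{(3)}-\varphi^{(1)}\varphi^{(2)}+\frac13(\varphi^{(1)})^3$. The required cubic therefore equals

$$
\sum_{i=1}^qQ_i\ell_i+\frac13\sum_{j=1}^rc_j\big(\varphi_j^{(1)}\big)^3
$$

for some linear forms $\ell_i$ in $X$. ∎

## Appendix B: Proofs in Section 3

### B.1 Proof of Proposition 1

Let $\chi:\Lambda\to\{\pm1\}$ be a homomorphism that equals $1$ on the listed valuations. It suffices to prove that $\chi$ is trivial.

The series with exponents in $\Lambda$ form a subfield of $\mathbb F$. It contains $P$, $\theta$, $\eta$, $z^*$ and all values of the run. The map

$$
\tau\Big(\sum_\gamma f_\gamma d^\gamma\Big)=\sum_\gamma\chi(\gamma)f_\gamma d^\gamma
$$

is an automorphism of this subfield that fixes $\Bbbk$, $\theta$ and $\eta$. For $f\ne0$,

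$$
\operatorname{sign}\tau(f)=\chi(v(f))\operatorname{sign}f.\tag{11}
$$

*Step 1: $\tau(H)$ is positive definite.* The pivots of $\tau(\sigma(z^*))$ are $\tau(p_1),\dots,\tau(p_\nu)$. Since $\chi(v(p_1p_j))=1$, they all have the same sign. Thus

$$
\tau(\sigma(z^*))\in\operatorname{int}\mathcal K\ \cup\ (-\operatorname{int}\mathcal K).\tag{12}
$$

The rational function $\nabla^2\phi$ is even, so it is positive definite at this point in either case. By Lemma 2 and (11), we also have $\tau(\psi(z^*))>0$.

Apply $\tau$ to (8) at $z^*$. The first and third terms are PSD, and the second is positive definite. Hence $\tau(H)\succ0$.

*Step 2: $\tau$ fixes the input.* Schur complements and pivots are rational in the matrix entries, so Step 1 gives $\tau(\tilde d_k)>0$. By (11) and Lemma 2,
$$\chi(v(d_k))=\chi(v(\tilde d_k))=1,\qquad k=1,\dots,n.$$
Thus $\chi$ is trivial on $\mathbb Z^{n+2}$, and $\tau(P)=P$.

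*Step 3: $\tau$ fixes the run.* We use induction along the run. Affine functions, products and quotients of fixed elements are fixed. If $g>0$ is the square root of a fixed element, then $\tau(g)=\pm g$. Since $\chi(v(g))=1$, equation (11) gives $\tau(g)=g$. In particular, $\tau$ fixes $A,a,B,b$.

*Step 4: $\tau$ fixes the center.* Put $z'=\tau(z^*)$. By Step 3, $\sigma(z')=\tau(\sigma(z^*))$ and $\psi(z')=\tau(\psi(z^*))>0$. Lemma 1(c) excludes the negative case in (12), so $z'$ lies in the domain of $\Phi$. Applying $\tau$ to (7) gives $\nabla\Phi(z')=0$. By uniqueness, $z'=z^*$.

If $\tau$ fixes a series, then $\chi=1$ on every exponent of that series. Steps 2–4 therefore show that $\chi=1$ on all generators of $\Lambda$. ∎

### B.2 Proof of Theorem 3

*Step 1: a nonsingular system with few products.* We describe the run and the analytic center by polynomial equations, with coefficients in $\mathbb R(\theta,\eta)$.

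Let $g$ collect the results of the at most $M$ operations of the run. A square root that equals zero is omitted and replaced by the constant $0$.

Next, evaluate (7) and the pivots of $\sigma(z)$ by a straight-line program. It uses the following multiplications and divisions:

- $V$ to form $Az$ and $Bz$;
- $\mu(\mathcal K)$ for $\nabla\phi$ and the pivots;
- $V$ for the products with $A^T$ and $B^T$;
- $N+N'$ for $\psi$;
- $N$ for the divisions by $\psi$.

Let $g'$ collect their results. The total number $q$ of entries of $g$ and $g'$ satisfies

$$
q\le M+2V+2N+N'+\mu(\mathcal K)\le2\mathsf W.
$$

Each result $w$ obeys one equation of the form $w=\ell\ell'$, $w\ell'=\ell$ or $w^2=\ell$. Here $\ell$ and $\ell'$ are affine in $P$, $z$ and earlier results. Add the $N$ equations $\nabla\Phi=0$, which are affine in these quantities. We obtain a square system in $\zeta=(g,z,g')$ that contains $q$ products of affine functions. The run and the center $z^*$ give a solution $\zeta^*$.

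The Jacobian in $\zeta$ at $\zeta^*$ is nonsingular. To see this, let $(\dot g,\dot z,\dot g')$ lie in its kernel. The equations for $g$ involve neither $z$ nor $g'$, and their Jacobian is triangular with nonzero diagonal. Hence $\dot g=0$. The equations for $g'$ are also triangular, so $\dot g'$ is the derivative of $g'$ in the direction $\dot z$. The last $N$ equations then read $H\dot z=0$. Thus $\dot z=0$ and $\dot g'=0$.

Apply the map $T$ of Lemma 3 to this system, and put $\xi=T(\zeta^*)-\zeta^*$. The map fixes all coefficients, and $T(P)-P$ is linear in $X$. Expanding each product around $(P,\zeta^*)$ shows that $\xi$ satisfies the hypothesis of Lemma 4.

*Step 2: recovering the log-determinant.* Elements of $\Lambda$ that form a basis modulo $2$ have odd determinant in a basis of $\Lambda$, so they are independent over $\mathbb Q$. By Proposition 1, the valuations of $\theta$, $\eta$, the nonzero square roots and the $p_j$ therefore span $\mathbb Q^{n+2}$.

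Choose $w_1,\dots,w_{n+2}$ among these elements, and rational numbers $c_j$, such that

$$
\sum_jc_j\,v(w_j)=(1,\dots,1,0,0).
$$

Define $\Psi=\sum_jc_j\log\big(T(w_j)/w_j\big)$. By (10), its coefficients lie in $\mathcal O$, and

$$
\Psi\equiv\sum_{k=1}^n\log\delta_k=\log\det(I+X)\pmod{\mathfrak m}.
$$

In particular, $\Psi^{(3)}\equiv\frac13\operatorname{tr}X^3\pmod{\mathfrak m}$.

Each $w_j$ is affine in $(P,\zeta^*)$ with coefficients fixed by $T$. Hence $T(w_j)/w_j-1$ is a linear form in $(X,\xi)$. By Lemma 4, $\Psi^{(3)}$ is a sum of at most $q+n+2$ products of three linear forms. Since $\mathsf W\ge N\ge n\ge3$, this number is at most $4\mathsf W$.

*Step 3: extracting matrix multiplication.* We use the standard relation between $\operatorname{tr}X^3$ and matrix multiplication (see [10]). Let $h=\lfloor n/3\rfloor$, and substitute

$$
X=\begin{pmatrix}0&X_1&X_3^T\\X_1^T&0&X_2\\X_3&X_2^T&0\end{pmatrix},
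$$

with $h\times h$ blocks, padded by zeros if necessary. Then $\operatorname{tr}X^3=6\operatorname{tr}(X_1X_2X_3)$.

Keep the part of $\frac12\Psi^{(3)}$ that is linear in each of $X_1,X_2,X_3$. Each product of three linear forms contributes at most six rank-one tensors. We obtain a tensor of rank at most $24\mathsf W$ over $\mathbb F$. Its entries lie in $\mathcal O$, and modulo $\mathfrak m$ it equals the matrix multiplication tensor $\operatorname{tr}(X_1X_2X_3)$.

The variety of complex tensors of border rank at most $r$ is defined by polynomials with rational coefficients. These polynomials vanish identically on sums of $r$ rank-one tensors over every field of characteristic zero. For $r=24\mathsf W$, they vanish on our tensor, and hence on its reduction modulo $\mathfrak m$. Thus $h\times h$ matrix multiplication has border rank at most $24\mathsf W$.

By Bini's theorem, this border rank is at least $h^\omega$, and $\omega$ is the same over $\mathbb R$ and $\mathbb C$ [7, Chapters 15 and 20]. Therefore $24\mathsf W\ge\lfloor n/3\rfloor^\omega$. ∎
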